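# The optimal support size of monotone and stable Kolmogorov approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums and maxima of independent random variables preserve the stochastic order and do not expand the Kolmogorov distance in either argument. Optimal support reduction, which is applied between such operations, has neither property. We determine the cost of restoring both for variables with values in $\{0,\dots,n-1\}$ and worst-case error $\varepsilon\le 1/4$. Without these requirements, $\lceil 1/(2\varepsilon)\rceil$ support points suffice. With them, $\Theta(\varepsilon^{-1}\log\log n)$ points are necessary and sufficient whenever $n\ge\varepsilon^{-2}$. If the operator must preserve order but may expand distances by a factor $L\ge1$, the answer is $\Theta(\varepsilon^{-1}(1+\log\log n/\log 2L))$ whenever $\log n\ge\varepsilon^{-4}$. The upper bounds come from an explicit algorithm. The lower bounds hold regardless of running time.

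## 1 Introduction

A large probability table is often replaced by a small one to make further computation affordable. Cohen, Fried and Weiss [1] showed how to do this optimally in the Kolmogorov distance $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$. Their main application is estimating the probability that a plan meets a deadline. Task durations are combined by sums and maxima, and the intermediate tables are reduced along the way.

Write $X\preceq Y$ if $F_X(t)\ge F_Y(t)$ for all $t$. The exact computation has two properties that matter when plans are compared. Making a task faster in the order $\preceq$ never lowers the probability of meeting a deadline. Changing a task by $\delta$ in $d_K$ changes that probability by at most $\delta$. Optimal approximation destroys both properties.

**Example.** Let $X_s$ have masses $0.35,\ 0.65-s,\ s$ at $0,1,2$, where $0.15\le s\le0.25$, and put $\gamma=(0.65-s)/2$. An optimal two-point approximation $X_s'$ has error at most $\min(s,\gamma)<0.35$, so one of its points is at most $0$.

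- If $s>13/60$, then $\gamma<s$ and the other point is at least $2$. Hence $F_{X'_s}(0)=F_{X'_s}(1)=0.35+\gamma$.
- If $s<13/60$, then $s<\gamma$ and the other point is $1$. Hence $F_{X'_s}(0)\le0.35+s$ and $F_{X'_s}(1)=1$.

So $X_s'$ is discontinuous in $s$. Moreover, speeding up the task from $s=0.25$ to $s=0.15$ lowers the estimate for deadline $0$ from $0.55$ to at most $0.5$.

We ask how much larger the tables must be to exclude this behaviour. We identify random variables with their distributions, write $[n]=\{0,\dots,n-1\}$, and take logarithms in base 2.

**Definition 1.** An *$(m,\varepsilon,L)$-operator on $[n]$* is a map $R$ from random variables on $[n]$ to real random variables such that, for all $X$ and $Y$:

1. $|\operatorname{support}(R(X))|\le m$ and $d_K(X,R(X))\le\varepsilon$;
2. $X\preceq Y$ implies $R(X)\preceq R(Y)$ (*monotonicity*);
3. $d_K(R(X),R(Y))\le L\,d_K(X,Y)$ (*stability*).

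Let $m^*(n,\varepsilon,L)$ be the least $m$ for which such an operator exists.

Our main result determines $m^*$ up to absolute constant factors in two ranges.

**Theorem 2.** *Let $0<\varepsilon\le1/4$.*

*(a) If $n\ge\varepsilon^{-2}$, then*
$$m^*(n,\varepsilon,1)=\Theta\Big(\frac{\log\log n}{\varepsilon}\Big).$$

*(b) If $L\ge1$ and $\log n\ge\varepsilon^{-4}$, then*
$$m^*(n,\varepsilon,L)=\Theta\Big(\frac1\varepsilon\Big(1+\frac{\log\log n}{\log 2L}\Big)\Big).$$

The algorithm of [1] reaches error $\varepsilon$ with $\lceil1/(2\varepsilon)\rceil$ points for every $n$. By (b), a monotone operator that stays within a constant factor of this size has Lipschitz constant $(\log n)^{\Omega(1)}$ as $n$ grows. By (a), enlarging the table by a factor of order $\log\log n$ brings the constant down to $1$.

Section 2 reviews related work. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 discusses consequences and open questions.

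## 2 Related work

The closest work is that on support reduction for deadline estimation. Cohen, Shimony and Weiss [2] introduced a trimming operator and bounded its accumulated error in task trees. Optimal operators and faster algorithms for them appear in [1, 3]. Berger and Xu [4] study best finite approximations of general distributions. These works measure the distance between an input and its own approximation. Definition 1 also constrains the approximations of different inputs.

Two standard operators each meet part of the definition. Placing mass $1/m$ at each of the quantiles of order $(2i-1)/(2m)$ is monotone and has error at most $1/(2m)$, but it is discontinuous in $d_K$. Rounding to a fixed grid is monotone and non-expansive, but its error is at least $1/2$ on a point mass off the grid. In distributional reinforcement learning, operators of these two kinds are analyzed through non-expansiveness in the $\infty$-Wasserstein distance [5] and the Cramér distance [6], respectively. Lipschitz stability of nonlinear approximation in general is studied in [7]. We know of no earlier nontrivial bound on $m^*$.

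Other notions of stability also force a dependence on the domain size. Differentially private learning in the Kolmogorov distance needs $\Omega(\log^*n)$ samples, and $2^{O(\log^*n)}$ samples suffice for constant accuracy [8]. A similar upper bound holds for replicable medians [9]. Those results concern randomized sample-based algorithms and do not require monotonicity.

We borrow three ideas. The margins in Section 3 come from unrolling a recursion in the style of van Emde Boas [10]. Lemma 8 adapts the end-homogeneous sequences of Erdős and Rado [11]; Ramsey arguments were applied to private learning in [12]. The random nested intervals in Proposition 10 resemble the hard distribution of [8].

## 3 An algorithm for monotone and stable approximation

Throughout this section, fix $n\ge2$, $0<\varepsilon<1$ and $L\ge1$, and put
$$D=\lceil\log n\rceil,\quad B=\lceil2L\rceil,\quad k=\lfloor\log_B(D+1)\rfloor+1,\quad N=\lceil2/\varepsilon\rceil,\quad \theta=\frac1{NkB}.$$

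The algorithm looks for each quantile by binary search, but stops early when the quantile is close in probability to an end of the current interval. The required closeness varies with the depth of the search.

### Step 1: A search that is monotone and non-expansive

Write each $z\in\{1,\dots,D+1\}$ in base $B$. Let $j(z)$ be its number of trailing zeros and $c(z)$ its last nonzero digit. Define the *margin*
$$e(z)=j(z)B+c(z).$$
Then $j(z)+1\le k$ and $j(z)+1\le e(z)<kB$.

The *dyadic intervals* form a binary tree. The root is $[2^D]$, at level $1$, and the children of an interval are its two halves. For a dyadic interval $I$ at level $z$, put $j_I=j(z)$, $e_I=e(z)$, and
$$a_I=P(X<\min I),\qquad b_I=P(X\le\max I).$$

**Definition 3.** For $u\in(0,1)$, let $Q_X(u)$ be the outcome of the following search, started at the root. At an interval $I$:

1. If $|I|=1$ or $u\le a_I+\theta e_I$, stop with outcome $\min I$.
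2. Otherwise, if $u>b_I-\theta e_I$, stop with outcome $\max I$.
3. Otherwise, move to the left half $I^-$ if $u\le b_{I^-}$, and to the right half if not.

Every interval $I$ visited by the search satisfies $a_I<u\le b_I$. Let $G_X(t)$ be the length of the set $\{u:Q_X(u)\le t\}$.

**Lemma 4.** *The function $Q_X$ is nondecreasing. For all $X$, $Y$ and $t$:*

*(i) if $X\preceq Y$, then $G_X(t)\ge G_Y(t)$;*

*(ii) $|G_X(t)-G_Y(t)|\le d_K(X,Y)$;*

*(iii) $|G_X(t)-F_X(t)|\le1/N$.*

*Proof.* We first show that
$$u-F_X(t)\le u'-F_Y(t)\ \text{ for all }t\quad\Longrightarrow\quad Q_X(u)\le Q_Y(u').\tag{1}$$
Suppose both searches are at the same interval $I$. If $|I|=1$, their outcomes agree. Otherwise, order the four possible actions as follows: stop at $\min I$, move left, move right, stop at $\max I$.

Each test compares a quantity $u-F_X(t)$ with a constant. So if $(Y,u')$ stops at $\min I$, then $(X,u)$ does too. If $(X,u)$ stops at $\max I$, then $(Y,u')$ does too. If $(X,u)$ moves right, then $(Y,u')$ does not move left. Thus the action of $(X,u)$ is no later in the order than that of $(Y,u')$. Different actions give correctly ordered outcomes, and equal actions either give equal outcomes or keep the searches together. This proves (1).

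Taking $X=Y$ in (1) shows that $Q_X$ is nondecreasing, and taking $u=u'$ gives (i). With $\delta=d_K(X,Y)$, (1) gives $Q_X(u'-\delta)\le Q_Y(u')$ for $\delta<u'<1$. Hence $G_X(t)\ge G_Y(t)-\delta$, and (ii) follows by symmetry.

Since $\theta e_I<1/N$, either stopping rule gives an outcome $x$ with
$$P(X<x)-1/N\le u\le F_X(x)+1/N.$$
So $Q_X(u)\le t$ implies $u\le F_X(t)+1/N$, and $Q_X(u)>t$ implies $u\ge F_X(t)-1/N$. This proves (iii). ∎

### Step 2: Counting the outcomes

Lemma 4 uses only the upper bound on the margins. Their particular pattern serves to limit the number of outcomes.

**Lemma 5.** *Let $1\le z<z'\le D+1$.*

*(i) If $j(z')\ge j(z)$, then $e(z'')>e(z)$ for some $z''$ with $z<z''\le z'$.*

*(ii) If $e(z')>e(z)$, then $e(z')-e(z)\ge1+j(z')-j(z)$.*

*Proof.* For (i), take $z''=z+B^{j(z)}$. It is at most $z'$, because $z$ and $z'$ are both multiples of $B^{j(z)}$. It has either more trailing zeros than $z$, or equally many and a larger last nonzero digit.

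For (ii), put $i=j(z')-j(z)$. The claim is immediate if $i\le0$. If $i\ge1$, then $e(z')-e(z)\ge iB-(B-2)\ge i+1$. ∎

**Proposition 6.** *On any interval $W\subseteq(0,1)$ of length $w\theta$, the function $Q_X$ takes at most $4w+2k+4$ values.*

*Proof.* Let $T$ be the tree of dyadic intervals visited by at least one $u\in W$. We count the outcomes at its leaves and at its inner nodes separately.

*Leaves.* A search leaves $I$ only if $a_I+\theta<u\le b_I-\theta$, so the half that it enters has probability greater than $\theta$. The root also has probability greater than $\theta$. Thus the ranges $(a_I,b_I]$ of the leaves of $T$ are disjoint, are longer than $\theta$, and all meet $W$. There are at most $w+2$ leaves, and each gives at most two outcomes.

*Inner nodes.* Put $t_I=a_I+\theta e_I$. Call an inner node $I$ of $T$ a *record* if $t_I\in W$ and $t_I>t_J$ for every proper ancestor $J$.

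Suppose some $u\in W$ stops at an inner node $I$ by rule 1. Then $t_J<u\le t_I$ for all proper ancestors $J$. Some $u'\in W$ passes through $I$, so $t_I<u'$. Hence $I$ is a record. We show that there are at most $w+k$ records.

Partition $T$ into downward paths by joining each inner node to its leftmost child in $T$. Let $I\supset I'$ be consecutive records on one path. We claim that
$$1\le\frac{t_{I'}-t_I}{\theta}+j_I-j_{I'}.\tag{2}$$
This is clear if $j_{I'}<j_I$. Otherwise, Lemma 5(i) gives a node $I''$ with $I\supsetneq I''\supseteq I'$ and $e_{I''}>e_I$. As $a_{I''}\ge a_I$, we have $t_{I''}>t_I$. The first node below $I$ on the path whose $t$-value exceeds $t_I$ has that value in $(t_I,t_{I'}]\subseteq W$, so it is a record. It must therefore be $I'$, and so $I''=I'$. Lemma 5(ii) now gives (2).

Consider a path with records $I_1\supset\dots\supset I_s$, where $s\ge1$. Summing (2) gives
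$$s\le\frac{t_{I_s}-t_{I_1}}\theta+j_{I_1}+1.$$
If the path starts at the root, assign it the interval $(t_{I_1},t_{I_s}]\subseteq W$. Then $s$ is at most $k$ plus the length of this interval divided by $\theta$.

Otherwise, the path starts at a right half $J$ whose left sibling belongs to $T$. Assign it the interval $(a_J,t_{I_s}]$. This lies in $W$, because some $u\in W$ visits the sibling and so satisfies $u\le a_J$. Also
$$\theta(j_{I_1}+1)\le\theta e_{I_1}=t_{I_1}-a_{I_1}\le t_{I_1}-a_J,$$
so $s$ is at most the length of the assigned interval divided by $\theta$.

The assigned intervals are disjoint. Indeed, if a path ends at the leaf $E$, then $t_{I_s}<b_E$, because some search passes $I_s$ and reaches $E$. Every path ends at the leftmost leaf below its first node. So a path ending to the right of $E$ starts at a node $J$ to the right of $E$, and $a_J\ge b_E$.

Summing over the paths gives at most $w+k$ records. The mirror argument, with $b_I-\theta e_I$ and rightmost children, shows that rule 2 is used at no more than $w+k$ inner nodes. The total is at most $2(w+2)+2(w+k)$. ∎

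### Step 3: Assembling the operator

When $L>1$, we save support points by evaluating $Q_X$ on only a $1/L$ fraction of $(0,1)$.

> **Algorithm 1: StableApprox$(X,n,\varepsilon,L)$**
>
> 1. For $i=0,\dots,N-1$, let $W_i=\big(\tfrac iN,\ \tfrac iN+\tfrac1{LN}\big)$.
> 2. Compute the step function $Q_X$ on each $W_i$.
> 3. Return the distribution of $\min(Q_X(U),n-1)$, where $U$ is uniform on $\bigcup_iW_i$.

**Theorem 7.** *StableApprox is an $(18kN,\varepsilon,L)$-operator on $[n]$, and its outputs are supported in $[n]$. It uses $O(kN\log n)$ evaluations of $F_X$.*

*Proof.* The distribution function $\varphi$ of $U$ is nondecreasing and $L$-Lipschitz, and $|\varphi(u)-u|\le1/N$ on $[0,1]$. Since $Q_X$ is nondecreasing, the output has distribution function $\varphi(G_X(t))$ for $t<n-1$ and $1$ for $t\ge n-1$. Lemma 4 gives monotonicity, stability, and error at most $2/N\le\varepsilon$.

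Each $W_i$ has length $w\theta$ with $w=kB/L\le3k$. By Proposition 6, the support has at most $N(14k+4)\le18kN$ points.

To compute $Q_X$ on $W_i$, traverse its tree $T$, passing to each node the interval of values $u$ that reach it. The tree has at most $3k+2$ leaves and $D+1$ levels, and each node needs at most three evaluations of $F_X$. ∎

Since $k\le1+\log(D+1)/\log2L$, this proves both upper bounds of Theorem 2.

## 4 Matching lower bounds

In this section, $R$ is an $(m,\varepsilon,L)$-operator on $[n]$ with $L\ge1$, $\varepsilon\le1/4$ and $n\ge1/\varepsilon$. If $X$ is uniform on $[n]$, every atom of $R(X)$ has mass at most $2\varepsilon+1/n$. Therefore
$$m\ge\frac1{3\varepsilon}.\tag{3}$$

To improve on this, we first use monotonicity to find a long sequence of points on which $R$ can hardly look ahead. We then build an input from left to right that forces many jumps.

### Step 1: Removing the look-ahead

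Let $Z_0$ be an interval of at least $(q+1)^K$ integers. A *$(q,K)$-chain* in $Z_0$ is built as follows. For $i=1,\dots,K$, put $y_i=\min Z_{i-1}$. Mark off $q$ consecutive disjoint intervals of $(q+1)^{K-i}$ integers each in $Z_{i-1}\setminus\{y_i\}$, and choose one of these *candidates* as $Z_i$. Finally, let $y_{K+1}$ be the element of $Z_K$. Thus $y_1<\dots<y_{K+1}$, and all chain points after $y_i$ lie in $Z_i$.

A *partial table* is a nonnegative measure $H$ on $[n]$ of total mass $|H|\le1$. Let $H[x]$ be the distribution obtained by placing the missing mass $1-|H|$ at $x$.

**Lemma 8.** *Let $K,r\ge1$ be integers and $\eta>0$. Put $M=\lceil4L/\eta\rceil$ and $q=M(K(M+1))^r$. If $n\ge(q+1)^K$, there is a $(q,K)$-chain in $[n]$ with the following property.*

*Let $i\le K$, and let $H$ be a partial table with at most $r$ atoms, all among $y_1,\dots,y_i$. If $X$ and $X'$ are each obtained from $H$ by distributing the missing mass within $Z_i$, then*
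$$|F_{R(X)}(y_i)-F_{R(X')}(y_i)|\le\eta.$$

*Proof.* Suppose $y_1,\dots,y_i$ and the candidates for $Z_i$ are fixed. Among the partial tables in the statement, at most $(K(M+1))^r$ have all their masses in $\frac1M\mathbb Z$. For each of these, the function $x\mapsto F_{R(H[x])}(y_i)$ takes values in $[0,1]$ and is nonincreasing, by monotonicity.

The sum of these functions decreases by at most $(K(M+1))^r/q=1/M$ across some candidate. Choose that candidate as $Z_i$. Every completion $X$ within $Z_i$ satisfies $H[\min Z_i]\preceq X\preceq H[\max Z_i]$. So the claim holds for these tables with $1/M\le\eta/4$ in place of $\eta$.

For a general $H$, round its cumulative masses down to multiples of $1/M$ and move the lost mass to $\min Z_i$. This changes each of $X$ and $X'$ by at most $1/M$ in $d_K$, and hence each output by at most $\eta/4$. ∎

### Step 2: Forcing many jumps

**Proposition 9.** *Let $\ell\ge1$ be an integer and $A=\lceil100L^2\rceil^\ell$. If $\log n\ge(A/\varepsilon)^3$, then $m\ge\ell/(8\varepsilon)$.*

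*Proof.* Put $h=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$ and $\Delta=\varepsilon/\ell$. We apply Lemma 8 with $K=hA$, $r=h\ell$ and $\eta=\Delta/2$. Each of $K$, $M+1$ and $2r+1$ is at most $A/\varepsilon$, so
$$K\log(q+1)\le K(2r+1)\log(A/\varepsilon)\le(A/\varepsilon)^3\le\log n,$$
as the lemma requires.

For a partial table $H$ on $y_1,\dots,y_K$ and an index $i\le K$, put
$$C_H(i)=F_{R(H[y_{K+1}])}(y_i).$$
This is nondecreasing in $i$ and is $L$-Lipschitz in the mass of any one atom. If $H$ has no atom after $y_i$, then
$$\big|C_H(i)-|H|\big|\le\varepsilon.\tag{4}$$

Divide the indices $1,\dots,K$ into $h$ consecutive blocks of length $A$. Starting from the empty table, we build $H$ in rounds $\rho=0,\dots,h-1$, one for each block. Round $\rho$ begins with $|H|\le\beta:=4\varepsilon\rho$. It first adds mass at the first point of its block to make $|H|=\beta$.

Let $I_0$ be the block, and put $\lambda_s=\beta+\varepsilon+2s\Delta$. The round has $\ell$ steps. After step $s$ we keep a nonempty index interval $I_s\subseteq I_0$ such that
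$$H\text{ has no atom after }y_{\min I_s},\qquad C_H(i)\le\lambda_s\ \text{ for all }i\in I_s.\tag{5}$$
For $s=0$ this follows from (4).

*Step $s$.* For $i\in I_{s-1}$, let $d(i)$ be the least mass whose addition at $y_{\min I_{s-1}}$ makes $C_H(i)$ equal to $\lambda_s-\Delta$.

This number exists and is positive. Before the addition, $C_H(i)\le\lambda_{s-1}<\lambda_s-\Delta$ and $|H|\le\lambda_{s-1}+\varepsilon$. By (4) and continuity, the target is reached no later than when the total mass is $\lambda_s-\Delta+\varepsilon$. In particular,
$$|H|+d(i)\le\beta+4\varepsilon\le1.\tag{6}$$

The function $d$ is nonincreasing. Hence the classes
$$\{i\in I_{s-1}:\lceil Ld(i)/\Delta\rceil=\kappa\},\qquad\kappa=1,2,\dots,$$
are intervals. Since $\sum_\kappa1/(2\kappa^2)<1$, some class $\kappa_s$ has at least $|I_{s-1}|/(2\kappa_s^2)$ elements. Let $i_s$ be its first element and $I_s$ the rest of it.

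Add mass $d(i_s)$ at $y_{\min I_{s-1}}$ and *mark* the index $i_s$. Now $C_H(i_s)=\lambda_s-\Delta$. For $i\in I_s$ we have $|d(i_s)-d(i)|\le\Delta/L$, so $C_H(i)\le\lambda_s$. This gives (5), provided that $I_s$ is nonempty.

*The intervals remain nonempty.* By (6), the steps of the round add at most $4\varepsilon$ mass in total. So $\kappa_1+\dots+\kappa_s\le s+4L\ell$. Pad this list with ones to length $\ell$ and apply the inequality of arithmetic and geometric means. We obtain
$$\Pi_s:=\prod_{t\le s}4\kappa_t^2\le4^\ell(5L)^{2\ell}\le A.$$
If $|I_{s-1}|\ge A/\Pi_{s-1}$, the chosen class has at least $2A/\Pi_s\ge2$ elements. Removing one leaves $|I_s|\ge A/\Pi_s\ge1$. By induction all $\ell$ steps can be performed, and by (6) the next round can begin.

*Conclusion.* Let $X=H[y_{K+1}]$ for the final table $H$, which has at most $r$ atoms. When an index $i$ is marked, the table has no atom after $y_i$, and all later additions are made after $y_i$. By Lemma 8, $F_{R(X)}(y_i)$ is therefore within $\Delta/2$ of the value that $C_H(i)$ had at that time.

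These values are $4\varepsilon\rho+\varepsilon+(2s-1)\Delta$, for $0\le\rho<h$ and $1\le s\le\ell$. They exceed $\Delta$ and are at least $2\Delta$ apart. So $F_{R(X)}$ takes at least $h\ell$ distinct positive values, and $m\ge h\ell$. ∎

*Proof of the lower bound in Theorem 2(b).* Put
$$\ell=\Big\lfloor\frac{\log\log n}{84\log2L}\Big\rfloor.$$
Since $\lceil100L^2\rceil\le(2L)^7$, we have $A^3\le(\log n)^{1/4}$. By assumption, $\varepsilon^{-3}\le(\log n)^{3/4}$. Proposition 9, together with (3) when $\ell=0$, gives $m\ge\max(1,\ell)/(8\varepsilon)$. This is the required order. ∎

### Step 3: Smaller domains

The preceding proof places all rounds on one chain, so it needs $n$ exponential in $1/\varepsilon$. A random input allows separate chains to be placed side by side, at the price of a weaker dependence on $L$.

**Proposition 10.** *If $n\ge\varepsilon^{-2}$, then $m=\Omega\big(\log\log n/(L\varepsilon)\big)$.*

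*Proof.* By (3), we may assume that $n$ exceeds any fixed constant. By Theorem 2(b), we may then assume that $\varepsilon\le1/48$.

Put $h=\lfloor1/(48\varepsilon)\rfloor$, $\mu=1/h\ge48\varepsilon$, $\ell=\lfloor\frac12\log\log n\rfloor$ and $\Delta=\mu/(2\ell)$. Divide $[n]$ into $h$ intervals, called blocks, each with at least $\sqrt n\ge(\ell+1)^{2^{\ell+1}}$ points. We construct a random input $X$ that gives mass $\mu$ to each block. Independently in each block, make three independent choices:

- an $(\ell,2^{\ell+1})$-chain, with each candidate chosen uniformly;
- an index $i_0$, uniform in $\{1,\dots,2^\ell\}$;
- a number $p_0$, uniform in $[0,\mu/2]$.

For $0\le s\le\ell$, let $J_s=\{i_0,\dots,i_0+2^s-1\}$ and $p_s=p_0+s\Delta$. For $s\ge1$, let $I_s=J_s\setminus J_{s-1}$. Place mass $p_0$ at $y_{i_0}$, mass $\Delta$ at each $y_{\min I_s}$, and the rest of the block's mass at the last chain point $y_*$.

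Fix a block and condition on the choices in all other blocks. We show that $R(X)$ has at least $\ell/(2L)$ atoms in this block in expectation. Summing over the blocks then proves the proposition.

For $a\le y<x$ in the block and $p\in[0,\mu]$, let $f(a,y,x;p)$ be the output distribution function at $y$ when the block instead holds mass $p$ at $a$ and mass $\mu-p$ at $x$. It is within $\varepsilon$ of $p$ plus the mass of the earlier blocks. For an index interval $I$, put
$$g(I,p)=f(y_{\min I},y_{\max I},y_*;p).$$
By monotonicity, $g$ does not decrease when $I$ is enlarged. It is also nondecreasing and $L$-Lipschitz in $p$.

Let $V_s=F_{R(X)}(y_{\max J_s})$, and let $1\le s\le\ell$. Moving mass to the right shows that $V_s\ge g(I_s,p_s)$. With $i=\max J_{s-1}$, moving mass to the left shows that
$$V_{s-1}\le f(y_{i_0},y_i,\min Z_i;p_{s-1})\le g(J_s,p_{s-1})+\zeta_s,$$
where $\zeta_s\ge0$ is the decrease of $x\mapsto f(y_{i_0},y_i,x;p_{s-1})$ across $Z_i$. Hence $V_s-V_{s-1}\ge\alpha_s-\gamma_s-\zeta_s$, where
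$$\alpha_s=g(I_s,p_s)-g(I_s,p_{s-1})\le L\Delta,\qquad\gamma_s=g(J_s,p_{s-1})-g(I_s,p_{s-1})\ge0.$$
It follows that
$$\mathbf 1[V_s>V_{s-1}]\ge\frac{\alpha_s-\gamma_s-\zeta_s}{L\Delta}.\tag{7}$$
We bound the three terms in expectation.

First, averaging over $p_0$ alone gives
$$\mathbb E_{p_0}\alpha_s=\frac2\mu\int_{(s-1)\Delta}^{s\Delta}\big(g(I_s,p+\mu/2)-g(I_s,p)\big)\,dp\ge\frac{\mu/2-2\varepsilon}{\ell}.$$
So $\sum_s\mathbb E\alpha_s\ge\mu/2-2\varepsilon$.

Second, let $\bar g(I)$ be the average of $g(I,p)$ over $p\in[0,\mu]$. All values of $\bar g$ lie in one interval of length $2\varepsilon$. The density of $p_{s-1}$ is at most $2/\mu$, so
$$\mathbb E\gamma_s\le2\,\mathbb E\big[\bar g(J_s)-\bar g(I_s)\big].$$
The interval $I_s$ is $J_{s-1}$ shifted by $2^{s-1}$, so their distributions are at total variation distance $2^{s-1-\ell}$. Both are independent of the chain, and therefore
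$$\mathbb E\bar g(I_s)\ge\mathbb E\bar g(J_{s-1})-2\varepsilon\,2^{s-1-\ell}.$$
The sum over $s$ telescopes, giving $\sum_s\mathbb E\gamma_s\le2(2\varepsilon+2\varepsilon)=8\varepsilon$.

Third, condition on $i_0$, $p_0$ and $Z_0,\dots,Z_{i-1}$. The function defining $\zeta_s$ is then fixed, is nonincreasing, and varies by at most $2\varepsilon$. Since $Z_i$ is uniform among $\ell$ disjoint candidates, $\mathbb E\zeta_s\le2\varepsilon/\ell$. So $\sum_s\mathbb E\zeta_s\le2\varepsilon$.

Summing (7), the expected number of atoms in the block is at least
$$\frac{\mu/2-12\varepsilon}{L\Delta}\ge\frac{\mu/4}{L\Delta}=\frac\ell{2L}.\qquad∎$$

The case $L=1$ completes the proof of Theorem 2.

## 5 Discussion and future work

Consider a task tree whose durations are independent bounded nonnegative integers. Apply StableApprox with $L=1$ at each node, with $n$ fixed in advance from the duration bounds below that node. Every operation in the computation is then monotone and non-expansive in each argument. Making a task faster therefore cannot lower a computed deadline probability, and changing a task by $\delta$ changes that probability by at most $\delta$, whatever the depth of the tree.

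Our error guarantee is a worst-case one, whereas the algorithm of [1] is optimal on each input. The lower bounds also apply to any operator that matches the error of an optimal $s$-point approximation on every input, with $\varepsilon=1/(2s)$ in the stated ranges. We have not constructed a monotone and stable operator with such an input-by-input guarantee.

The constants in our bounds are not optimized. The exact dependence on $L$ remains open when $\log n<\varepsilon^{-4}$. Both lower-bound arguments use monotonicity, so they do not determine the cost of non-expansiveness alone.
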